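# Every randomized principal pivoting rule needs $2^{\Omega(n^{1/4})}$ steps on some nonlinear $P_*$-complementarity problem with acyclic orientation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study principal pivoting methods that may exchange any set of infeasible indices in one step, may use randomness and unlimited memory, and see the basic solutions they visit. We prove that every such method needs $2^{\Omega(n^{1/4})}$ steps, with high probability, on a random $n$-dimensional complementarity problem with a Lipschitz $P_*(\kappa)$-mapping. The mapping is nonlinear, and $\kappa$ is finite but depends on $n$. The induced orientation of the cube is acyclic, so the bound holds for every randomized orientation-based pivot rule on acyclic unique sink orientations. The best previous bound covering all these rules was $n^{\Omega(\log n)}$. Our bound survives $n^{1/4}$ jumps to arbitrary bases, and it remains stretched exponential with $n^{1-\gamma}$ jumps for fixed $\gamma>0$. No claim is made for linear mappings or for unlimited jumps.

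**Keywords:** Complementarity problem, $P_*$-mapping, Principal pivoting, Full-Newton step, Unique sink orientation, Lower bound

**AMS Subject classification:** 90C33, 90C49, 68Q17

## 1. Introduction

Kojima et al. [10] showed that interior-point methods solve the $P_*(\kappa)$-linear complementarity problem (LCP) in time polynomial in the input size and in $\kappa$. Kheirfam and Haghighi [9] obtained $O(n(1+\kappa)^3)$ iterations per digit for an infeasible method with full-Newton steps. Recently Ma et al. [11] reduced the dependence on $\kappa$ to a square root. Since $\kappa$ can be exponential in the input size [2], one would like a method whose running time does not involve it.

The classical candidates are the principal pivoting methods. They move through infeasible points without line search, and their finite bounds are free of $\kappa$. Particular rules are known to be slow. Indeed, the two test matrices of [9] are those used by Murty [15] and Fathi [3] to prove exponential bounds for pivoting. This leaves open whether some rule is fast, perhaps a randomized one that exchanges many indices at once.

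Stickney and Watson [18] described these methods as walks in an orientation of the $n$-cube. Szabó and Welzl [19] studied such *unique sink orientations* in general. On acyclic ones, the Random-Facet rule of Kalai [8] and Matoušek et al. [13] takes fewer than $e^{2\sqrt n}$ expected steps [4]; see [6] for recent progress on randomized sink finding. Stretched exponential or exponential lower bounds are known for individual rules. These include Random-Facet [12], Random-Edge [5, 14], the rule exchanging all infeasible indices [17], and several history-based rules [20].

Much less is known about all rules at once. Schurr and Szabó [16] proved the bound $\Omega(n^2/\log n)$ for deterministic algorithms. Baligács et al. [1] recently proved $n^{\Omega(\log n)}$ for randomized algorithms. Both results allow arbitrary jumps between vertices. To our knowledge, the latter is also the best bound known for the class of all randomized pivot rules. It leaves room for a quasi-polynomial rule.

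In this paper we exclude such a rule. If $n\ge 27^4\ell^3(\ell+m)$, then every randomized pivoting method with at most $m$ jumps needs $2^\ell$ steps with high probability (Theorem 1). The method may exchange any set of infeasible indices, but it sees only the bases it visits. Hence the worst-case cost of the best such rule on acyclic unique sink orientations is $2^{n^{\Theta(1)}}$. Our hard orientations are induced by actual complementarity problems, with nonlinear $P_*$-mappings.

Two ingredients come from earlier work. Products of orientations and the reorientation of a face that cannot be left are due to Schurr and Szabó [16]; Lemmas 2 and 3 below are devices of this kind. Doubling the running time by placing a fresh instance behind a small random set of coordinates is the idea of Matoušek and Szabó [14]. Their analysis uses the fact that Random-Edge treats all infeasible indices alike, whereas an arbitrary rule could identify the special coordinates and treat them separately. Our main step is to prevent this. The special coordinates are hidden random samples of a large pool, and they are revealed only after an irreversible move.

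The paper is organized as follows. Sect. 2 defines the problems and the methods. Sect. 3 constructs the hard problems. Sect. 4 analyzes them and derives the lower bound. Sect. 5 contains concluding remarks.

## 2. Principal Pivoting Methods

Given $F:R^n\to R^n$, the complementarity problem is to find $(x,s)$ with

$$s=F(x),\qquad xs=0,\qquad x,s\ge 0, \tag{1}$$

where $xs$ is the componentwise product. We call $F$ a $P_*(\kappa)$-mapping if, for all $x,x'$, the numbers $p_i=(x_i-x_i')(F_i(x)-F_i(x'))$ satisfy

$$(1+4\kappa)\sum_{p_i>0}p_i+\sum_{p_i<0}p_i\ge 0 .$$

It is a $P_*$-mapping if this holds for some finite $\kappa\ge0$. For affine $F$ this is the usual matrix condition.

A *basis* is a vertex $v\in\{0,1\}^n$. Its *basic solution* satisfies $s=F(x)$, with $x_i=0$ when $v_i=0$ and $s_i=0$ when $v_i=1$. An index $i$ is *infeasible* if $x_i<0$ or $s_i<0$. Throughout, $e$ is the all-one vector and $\|\cdot\|$ is the maximum norm.

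We describe a problem by a map $T$ whose value $T(v)$ is the basis obtained from $v$ by exchanging all infeasible indices.

**Definition 1.** Let $I$ be a finite set. A Lipschitz map $T:[0,1]^I\to[0,1]^I$ is *admissible* if the following hold.

- **(A1)** Near each vertex, $T$ is constant and its value is a vertex.
- **(A2)** Any two distinct points $y,z$ have a *witness*: an index $i$ with $y_i\ne z_i$ and $T_i(y)=T_i(z)$.
- **(A3)** The digraph with an arc from the vertex $v$ to its $i$-th neighbor whenever $v_i\neq T_i(v)$ is acyclic.

By (A2), each edge of the cube receives exactly one direction. By (A3), each face has a sink. Two sinks $v\ne w$ of one face would give $v_i=T_i(v)=T_i(w)=w_i$ at their witness, which is impossible. So the digraph is an acyclic unique sink orientation.

**Lemma 1.** *Let $T$ be admissible on $\{1,\dots,n\}$, and put*

$$F(x):=x+e-2T(\varphi(x)),\qquad \varphi_i(x):=\min\{1,|x_i|\}. \tag{2}$$

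*Then $F$ is a Lipschitz $P_*$-mapping. Every basis $v$ has a unique basic solution, given by*

$$x=v\,(2T(v)-e),\qquad s=(e-v)(e-2T(v)). \tag{3}$$

*Its infeasible indices are those with $v_i\ne T_i(v)$, and the Jacobian of $F$ there is the identity.*

*Proof.* Put $G:=T\circ\varphi$, and let $\Lambda\ge1$ be a Lipschitz constant of $G$. Any two distinct points of $R^n$ have a witness for $G$. This follows from (A2) if their images under $\varphi$ differ, and it is trivial otherwise.

Let $\Delta:=x'-x\neq0$ and $\delta:=\|\Delta\|$. The sets

$$D_k:=\{i:|\Delta_i|\ge(4\Lambda)^{-k}\delta\},\qquad 0\le k\le n,$$

are nonempty and nested. Hence $D_k=D_{k+1}$ for some $k<n$. Let $x''$ agree with $x'$ on $D_k$ and with $x$ elsewhere. A witness $i$ for $x,x''$ lies in $D_k$, and

$$|G_i(x')-G_i(x)|=|G_i(x')-G_i(x'')|\le\Lambda(4\Lambda)^{-k-1}\delta\le|\Delta_i|/4 .$$

Therefore $p_i\ge\Delta_i^2/2\ge(4\Lambda)^{-2n}\delta^2/2$. Every other product is at least $-2\Lambda\delta^2$. So $F$ is a $P_*(\kappa)$-mapping with $\kappa=n\Lambda(4\Lambda)^{2n}$.

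The vector $x$ in (3) has $\varphi(x)=v$, so (3) is a basic solution. Two basic solutions of the same basis have all $p_i=0$, and thus coincide. The remaining claims follow from (3) and (A1). □

**Definition 2.** A *method* generates bases $v^0,v^1,\dots$. It chooses each one from its own random bits and the answers $T(v^t)$ at the earlier bases. The step from $v^t$ to $v^{t+1}$ is a *pivot* if

$$v_i^{t+1}\in\{v_i^t,\;T_i(v^t)\}\quad\text{for all } i,$$

and a *jump* otherwise. A *walk* is a method that never jumps.

Thus a pivot exchanges an arbitrary set of infeasible indices. The empty set is allowed, so we may regard all runs as infinite. By Lemma 1, the basic solution and the Jacobian there contain no information beyond $T(v)$.

Walks include the least-index rule, Random-Edge, Random-Facet, history-based rules and block pivoting. They also include the full-Newton step method for the equation $\min\{x,F(x)\}=0$ with $F$ as in (2), started at a vertex. Indeed, near $x=v$ the left-hand side equals $x-T(v)$, so the Newton step leads to $T(v)$.

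## 3. The Hard Problems

### 3.1. Gates and Two Operations

A *gate* is a triple $\Gamma=(J,a,\mathcal U)$. Here $J\subseteq I$ is its *support*, $a\in\{0,1\}^J$, and $\mathcal U$ is a nonempty family of subsets of $J$ that is closed under taking subsets. A vertex $v$ *passes* $\Gamma$ if

$$\{i\in J:v_i\ne a_i\}\in\mathcal U .$$

Let $d_\Gamma(y)$ be the least value of $\|y_J-v_J\|$ over all passing vertices $v$, with $d_\Gamma=0$ if $J=\emptyset$. It depends only on $y_J$, and it equals $0$ or $1$ at vertices.

The gate is a *trap* of $T$ if, for some $\varepsilon\in(0,1)$,

$$T_J(y)=a\quad\text{whenever } d_\Gamma(y)\le\varepsilon .$$

If a vertex passes a trap, then so does the result of any pivot from it.

Fix a trap $\Gamma$ of $T$ and such an $\varepsilon$. Let $\alpha$ and $\beta$ be the following functions of $d=d_\Gamma(y)$, linear on the intermediate intervals:

$$\alpha=\begin{cases}1,&d\le\varepsilon/4,\\0,&d\ge\varepsilon/2,\end{cases}\qquad\qquad
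\beta=\begin{cases}0,&d\le\varepsilon/2,\\1,&d\ge\varepsilon.\end{cases}$$

We use two operations. Components not mentioned remain unchanged.

*Push.* Given $X\subseteq I\setminus J$ and $c\in\{0,1\}^X$, put

$$T_i'(y):=(1-\alpha)T_i(y)+\alpha c_i,\qquad i\in X. \tag{4}$$

*Insertion.* Given an admissible map $G$ on $I\setminus J$ and $c\in\{0,1\}^{I\setminus J}$, put

$$T_i'(y):=\alpha\, G_i(y_{I\setminus J})+\beta\, T_i(y)+(1-\alpha-\beta)c_i,\qquad i\notin J. \tag{5}$$

At vertices passing $\Gamma$, a push overwrites $T_X$ by $c$, and an insertion overwrites $T_{I\setminus J}$ by $G$. At other vertices nothing changes. The choice of $\varepsilon$, and of $c$ in (5), does not affect the values at vertices.

We record an immediate consequence of (5).

**(R)** Suppose a gate $(J',a',\mathcal U')$ with $J'\cap J=\emptyset$ is a trap of both $T$ and $G$, and $c_{J'}=a'$. Then it is a trap of the map obtained by insertion.

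**Lemma 2.** *Pushes and insertions preserve admissibility.*

*Proof.* Formulas (4) and (5) are convex combinations with Lipschitz weights. Near each vertex the weights are constant and equal to $0$ or $1$. This gives the Lipschitz property and (A1).

For (A2), note that $T_J'=T_J$ everywhere, and that $T'=T$ where $d_\Gamma\ge\varepsilon$. So it suffices to consider $y\ne z$ with $d_\Gamma(y)<\varepsilon$.

Suppose $y_J\ne z_J$. Put $y':=(y_J,z_{I\setminus J})$, so that $T_J(y')=a=T_J(y)$. A witness of $T$ for $y',z$ lies in $J$. It is therefore a witness of $T'$ for $y,z$.

Suppose $y_J=z_J$. Then the weights are the same at both points. For a push, a witness of $T$ remains a witness. For an insertion, at most one of $\alpha,\beta$ is nonzero. We take a witness of $G$ if $\alpha\neq0$, and a witness of $T$ otherwise.

For (A3), no arc leaves the set of passing vertices. A cycle outside this set would be a cycle of $T$. Inside it, the coordinates in $J$ move only toward $a$, so they are constant on any cycle. After a push the same holds for the coordinates in $X$. The cycle would then be a cycle of $G$ or of $T$. □

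### 3.2. Turning a Gate into a Trap

We next make a prescribed gate into a trap while controlling which vertices are affected.

A *layered map* is an admissible map together with a derivation by the three rules below. The derivation assigns to each vertex $v$ a set $L(v)$ of *locked* indices.

- **(C1)** A constant map whose value is a vertex is layered, with $L(v)=\emptyset$.
- **(C2)** Let $T^0$ be layered with locked sets $L^0$, and let it have a trap with support $S$. A push of the indices $X$ on this trap is layered, with $L(v)=L^0(v)\cup S\cup X$.
- **(C3)** In the same situation, let $G$ be layered on $I\setminus S$ with locked sets $L^G$. The insertion of $G$ is layered. Here $L(v)=S\cup L^G(v_{I\setminus S})$ if $v$ passes the trap, and $L(v)=S\cup L^0(v)$ otherwise.

**Lemma 3.** *Let $T$ be layered and let $\Gamma=(J,a,\mathcal U)$ be any gate. For a vertex $v$, put*

$$W(v):=\{i\in J\setminus L(v):\ v_i\ne T_i(v)=a_i\}.$$

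*Then there is a layered map $T'$, with locked sets $L'$, such that*

- *(a) $T'_i=T_i$ for all $i\notin J$;*
- *(b) $\Gamma$ is a trap of $T'$;*
- *(c) $L'(v)\subseteq L(v)\cup J$ for every vertex $v$;*
- *(d) $T'(v)=T(v)$ for every vertex $v$ with $W(v)\notin\mathcal U$.*

*Proof.* We use induction on the derivation of $T$. According to its last rule, define

$$Y:=\begin{cases}\{i\in J:T_i\ne a_i\}&\text{for (C1)},\\ J\cap(S\cup X)&\text{for (C2)},\\ J\cap S&\text{for (C3)}.\end{cases}$$

Put $\tilde J:=J\setminus Y$ and

$$\tilde\Gamma:=\big(\tilde J,\ a_{\tilde J},\ \{A\in\mathcal U:A\subseteq\tilde J\}\big).$$

In each case $W(v)\subseteq\tilde J$, so the two gates give the same sets $W(v)$.

We first find a layered map $\tilde T$ satisfying (a)–(d) for $\tilde\Gamma$. In case (C1), take $\tilde T=T$.

In the other cases, apply the induction hypothesis with $\tilde\Gamma$ to $T^0$, and in case (C3) also to $G$. Since $\tilde J\cap S=\emptyset$, property (a) shows that the trap with support $S$ survives with the same $\varepsilon$. Repeat the last operation on the modified maps. In case (C3), first change $c$ so that it agrees with $a$ on $\tilde J$. Call the result $\tilde T$.

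Property (a) holds because (4) and (5) act componentwise. Property (b) follows from $X\cap\tilde J=\emptyset$ in case (C2), and from (R) in case (C3). Property (c) is inherited. For (d), the value $T(v)$ is obtained from one of the maps $T^0,G$, chosen according to $v_S$. The set $W(v)$ equals the corresponding set for that map and $\tilde\Gamma$. So (d) is inherited too.

Now let $T'$ be obtained from $\tilde T$ by pushing the indices $Y$ to $a_Y$ on the trap $\tilde\Gamma$. Properties (a) and (c) are clear. We have $T'_J=a$ wherever $d_{\tilde\Gamma}$ is sufficiently small, and $d_{\tilde\Gamma}\le d_\Gamma$. This proves (b).

Finally, $W(v)\subseteq\{i\in\tilde J:v_i\ne a_i\}$. So if $W(v)\notin\mathcal U$, then $v$ does not pass $\tilde\Gamma$, and $T'(v)=\tilde T(v)=T(v)$. □

### 3.3. The Construction

Fix integers $\ell\ge1$, $m\ge0$ and $n\ge27^4\ell^3(\ell+m)$. Define

$$Q:=2^\ell,\qquad h:=3\ell(32\ell+20)^2,\qquad g:=\frac n{32\ell+20},\qquad r_j:=\big(8(\ell-j)+3\big)g \tag{6}$$

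for $0\le j\le\ell$. Since $32\ell+20\le52\ell$ and $3\cdot52^3<27^4$, we have

$$h\le g,\qquad 4h(\ell+m)\le n,\qquad r_0+2g=n/4 . \tag{7}$$

A *random gate of level $j$ in a set $V$* is defined as follows. Choose a uniformly random $h$-subset $J^+$ of $V$. Then choose a uniformly random $h$-subset $J^-$ of $V\setminus J^+$. For $A\subseteq V$, put

$$\omega^+(A):=\frac{|V|}{h}\,|A\cap J^+|,\qquad \omega^-(A):=\frac{|V|-h}{h}\,|A\cap J^-| .$$

These are estimates of $|A|$ and of $|A\setminus J^+|$, respectively. The gate $\Gamma=(J,a,\mathcal U)$ has $J:=J^+\cup J^-$, with $a=1$ on $J^+$ and $a=0$ on $J^-$, and

$$\mathcal U:=\{A\subseteq J:\ \omega^+(A)\le r_j,\ \ \omega^-(A)\le r_j\}.$$

Write $V_b(v):=\{i\in V:v_i=b\}$. Then

$$v\text{ passes }\Gamma\iff \omega^+(V_0(v))\le r_j\ \text{ and }\ \omega^-(V_1(v))\le r_j . \tag{8}$$

With this gate we associate a layered map $E$ on $V$. Start from the constant map $e$. The first condition in (8) defines a trap of it with support $J^+$. Insert the constant map $0$ into this trap. The locked set is always $J^+$, and

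$$E(v)=\begin{cases}e,&\omega^+(V_0(v))>r_j,\\ \text{the indicator vector of }J^+,&\text{otherwise.}\end{cases} \tag{9}$$

By construction, $\Gamma$ is a trap of $E$.

A walk on $E$ must raise coordinates until about $r_j$ zeros remain. Only then is $J^+$ revealed, and its condition can no longer be undone. The walk must then lower coordinates until about $r_j$ ones remain outside $J^+$.

A *block* is a layered map together with one of its traps.

---

**Construction 1: A random block $(T,\Gamma)$ of level $j$ on $I$.**

**Input:** $0\le j\le\ell$, and a set $I$ with $n/2+2hj\le|I|\le n$.

**If $j=0$:** put $Z:=\emptyset$ and $V:=I$. Draw a random gate $\Gamma$ of level $0$ in $V$, and return $(E,\Gamma)$.

**If $j\ge1$:**

1. Draw a block $(T^1,\Gamma_1)$ of level $j-1$ on $I$, where $\Gamma_1$ has support $J_1$. With fresh randomness, draw a block $(T^2,\Gamma_2)$ of level $j-1$ on $I\setminus J_1$, where $\Gamma_2$ has support $J_2$.
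2. Insert $T^2$ into the trap $\Gamma_1$ of $T^1$. Call the result $T^\circ$. Let $\Gamma_{12}$ be the gate with support $Z:=J_1\cup J_2$ that requires passing both $\Gamma_1$ and $\Gamma_2$.
3. Draw a random gate $\Gamma=(J,a,\mathcal U)$ of level $j$ in $V:=I\setminus Z$. Apply Lemma 3 to $T^\circ$ and $\Gamma$, obtaining $T'$.
4. Insert $E$ into the trap $\Gamma_{12}$ of $T'$, with $c_J=a$. Call the result $T$, and return $(T,\Gamma)$.

---

The gate $\Gamma_{12}$ is a trap of $T^\circ$ by (5). It remains a trap of $T'$ by Lemma 3(a), since $J\cap Z=\emptyset$. Thus Step 4 is valid, and $\Gamma$ is a trap of $T$ by (R). All unspecified choices are made by a fixed convention.

The intended course of a walk is to pass $\Gamma_1$, then $\Gamma_2$, then $\Gamma$. After that, only the $2h$ indices of $J$ are committed. All others, including $Z$, can be used by the next block. The thresholds $r_j$ decrease with $j$, so that a gate stays unnoticed while the walk passes gates of lower level.

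## 4. Analysis of the Construction

### 4.1. The Effect of One Block

Call an estimate $\omega^+(A)$ or $\omega^-(A)$ *accurate* if its error is less than $g$. Put $\eta:=2\exp(-6\ell)$.

**Lemma 4.** *If $A$ is fixed before $J^+$ is drawn, then $\omega^+(A)$ is accurate with probability at least $1-\eta$. The same holds for $\omega^-(A)$ if $A$ is fixed before $J^-$ is drawn.*

*Proof.* Let $K$ be a uniformly random $h$-subset of an $N$-set containing $A$. Hoeffding's inequality for sampling without replacement [7, Sect. 6] states that

$$\Pr\left[\ \left|\frac{|A\cap K|}{h}-\frac{|A|}{N}\right|\ge u\ \right]\le2\exp(-2hu^2).$$

Take $u=g/N\ge1/(32\ell+20)$ and use (6). □

The *strength* of a vertex $v$ for a layered map $T$ is

$$\sigma(v):=\max_{b\in\{0,1\}}\big|\{i\in I\setminus L(v):\ v_i\ne T_i(v)=b\}\big| .$$

It counts unlocked infeasible indices that point in a common direction. Put

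$$\pi_j:=3Q\eta\,(2^{j+1}-1),$$

so that $\pi_0=3Q\eta$ and $\pi_j=2\pi_{j-1}+3Q\eta$.

**Lemma 5.** *Run any walk on a random block $(T,\Gamma)$ of level $j$. With probability at least $1-\pi_j$, the following hold.*

- *(i) No vertex $v^t$ with $t<2^j$ passes $\Gamma$.*
- *(ii) Every vertex $v^t$ with $t<Q$ that does not pass $\Gamma$ has $\sigma(v^t)\ge r_j-2g$.*

*Proof.* By conditioning on its random bits, we may assume that the walk is deterministic. We use induction on $j$. We give the step for $j\ge1$ first. The case $j=0$ uses only part of that argument and is treated at the end.

Consider two auxiliary maps. Let $H^+$ and $H^-$ be obtained from $T^\circ$ by inserting, respectively, the constant map $e$ and the map $E$ into $\Gamma_{12}$. The map $H^+$ is determined before $J^+$ is drawn, and $H^-$ is determined before $J^-$ is drawn. The runs on $T^\circ$, $H^+$ and $H^-$ coincide up to and including the first time $\tau$ at which $\Gamma_{12}$ is passed. Here and below, first times may be infinite.

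*Step 1: the run on $T^\circ$.* Up to and including the first time $\tau_1$ at which it passes $\Gamma_1$, this is the run on $T^1$.

Condition on the first sub-block. This fixes $\tau_1$ and, if $\tau_1$ is finite, the vertex $v^{\tau_1}$. From then on all vertices pass $\Gamma_1$, and the answers on $J_1$ are constant. Hence the projection of the run to $I\setminus J_1$ is a deterministic walk on the fresh block $T^2$.

Apply the induction hypothesis to both sub-blocks. With probability at least $1-2\pi_{j-1}$, we have

$$\tau\ge2^{j-1}+2^{j-1}=2^j, \tag{10}$$

and each $v^t$ with $t<\min\{\tau,Q\}$ has strength at least $r_{j-1}-2g=r_j+6g$ in its current sub-block.

Remove the at most $4h\le4g$ indices of $Z$ from a set attaining this strength. We obtain a value $b_t\in\{0,1\}$ and a set $A_t\subseteq V\setminus L^\circ(v^t)$ with

$$|A_t|\ge r_j+2g,\qquad v_i^t\ne T_i^\circ(v^t)=b_t\quad(i\in A_t), \tag{11}$$

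where $L^\circ$ denotes the locked sets of $T^\circ$. These objects are determined before $\Gamma$ is drawn.

*Step 2: the estimates.* We require the following estimates to be accurate.

1. For $t<\min\{\tau,Q\}$: the estimate $\omega^+(A_t)$ if $b_t=1$, and $\omega^-(A_t)$ if $b_t=0$.
2. For the first $Q$ vertices $w$ of the run on $H^+$: the estimate $\omega^+(V_0(w))$.
3. For the first $Q$ vertices $w$ of the run on $H^-$: the estimate $\omega^-(V_1(w))$.

Each set is fixed before the relevant sample is drawn. By Lemma 4, all these estimates are accurate except with probability at most $3Q\eta$. Together with Step 1, the excluded events have probability at most $\pi_j$. Assume that none of them occurs.

*Step 3: before time $\tau$.* Let $v^t$ be a vertex of the run on $T^\circ$ with $t<\min\{\tau,Q\}$. Consider the set $W(v^t)$ of Lemma 3 for $T^\circ$ and $\Gamma$.

If $b_t=1$, then $W(v^t)\supseteq A_t\cap J^+$, and (11) gives

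$$\omega^+(A_t)>|A_t|-g>r_j .$$

If $b_t=0$, then $W(v^t)\supseteq A_t\cap J^-$, and

$$\omega^-(A_t)>|A_t|-h-g\ge r_j .$$

In both cases $W(v^t)\notin\mathcal U$. In particular, $v^t$ does not pass $\Gamma$. It does not pass $\Gamma_{12}$ either, so Lemma 3(d) gives

$$T(v^t)=T'(v^t)=T^\circ(v^t).$$

Thus the actual run on $T$ coincides with the run on $T^\circ$ through time $\min\{\tau,Q\}$. With (10) and $2^j\le Q$, this proves (i).

Moreover, $L(v^t)\subseteq L^\circ(v^t)\cup Z\cup J$ by Lemma 3(c) and (C3). Hence

$$\sigma(v^t)\ge|A_t\setminus J|\ge r_j ,$$

which proves (ii) for these times.

*Step 4: from time $\tau$ on.* Suppose $\tau<Q$. All later vertices pass $\Gamma_{12}$, and at such vertices $T=H^-$ and $L(v)=Z\cup J^+$. So the actual run is the run on $H^-$.

Let $\tau'$ be the first time $t\ge\tau$ with $\omega^+(V_0(v^t))\le r_j$. By (9), the runs on $H^-$ and $H^+$ coincide through time $\tau'$.

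For $\tau\le t<\min\{\tau',Q\}$, every index of $V$ has target $1$. Accuracy gives $|V_0(v^t)|>r_j-g$. Therefore

$$\sigma(v^t)\ge|V_0(v^t)\setminus J^+|>r_j-2g .$$

From time $\tau'$ on, the first condition in (8) persists, because the target on $J^+$ is $1$. Every index of $V\setminus J^+$ then has target $0$. If $\tau'\le t<Q$ and $v^t$ does not pass $\Gamma$, then $\omega^-(V_1(v^t))>r_j$. By accuracy,

$$\sigma(v^t)\ge|V_1(v^t)\setminus J^+|>r_j-g .$$

This completes the proof of (ii).

*The case $j=0$.* Put $\tau=0$, $H^+=e$ and $H^-=E=T$. Require the second and third groups of estimates in Step 2, which fail with probability at most $\pi_0$. Step 4 then proves (ii).

The starting vertex $v^0$ has at least $|I|/2\ge n/4=r_0+2g$ zeros, or at least that many ones. In the first case, accuracy gives $\omega^+(V_0(v^0))>r_0$. In the second, it gives $\omega^-(V_1(v^0))>r_0+2g-h-g\ge r_0$. So $v^0$ does not pass $\Gamma$, which is (i). □

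### 4.2. Jumps and Complexity Analysis

A jump lets a method go back and exploit samples that it has already seen. To handle $m$ jumps we use $m+1$ blocks in sequence.

Put $I_0:=\{1,\dots,n\}$. For $k=0,\dots,m$, draw a fresh block $B_k$ of level $\ell$ on $I_k$. Obtain $I_{k+1}$ from $I_k$ by deleting the support of the gate of $B_k$. This is possible because, by (7),

$$|I_k|\ge n-2hm\ge n/2+2h\ell .$$

Insert $B_m$ into the trap of $B_{m-1}$, insert the result into the trap of $B_{m-2}$, and so on. Let $T^*$ be the resulting admissible map on $I_0$.

**Lemma 6.** *A method with at most $m$ jumps visits the sink of $T^*$ at some time $t<Q$ with probability at most $(m+1)\pi_\ell$.*

*Proof.* Let $t_k$ be the first time at which the current vertex passes the gates of all of $B_0,\dots,B_{k-1}$, with $t_0=0$. The vertices passing all $m+1$ gates form a nonempty set that no arc leaves. By acyclicity, this set contains the sink. So it suffices to bound the probability that $t_{m+1}<Q$.

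Condition on the random bits of the method and on $B_0,\dots,B_{k-1}$. This determines all answers before time $t_k$. It therefore determines $t_k$ and, if $t_k$ is finite, the vertex $v^{t_k}$.

Consider the run from time $t_k$ until the next jump or until time $t_{k+1}$, whichever comes first. It stays in the first $k$ traps, so the answers outside $I_k$ are constant. Its projection to $I_k$ is thus an initial part of a walk on the fresh block $B_k$, where we let this walk stay put once the method would jump.

By Lemma 5(i), except with probability $\pi_\ell$, either $t_{k+1}\ge t_k+Q$ or the method jumps between the times $t_k$ and $t_{k+1}$. If this alternative holds for every $k=0,\dots,m$, then $t_{m+1}<Q$ requires $m+1$ jumps. □

We can now state the main result.

**Theorem 1.** *Let $\ell\ge1$, $m\ge0$ and $n\ge27^4\ell^3(\ell+m)$ be integers. There is a finitely supported distribution of problems (1), with nonlinear Lipschitz $P_*$-mappings on $R^n$, that has the following properties.*

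- *(a) Each problem induces an acyclic unique sink orientation of the $n$-cube.*
- *(b) Consider any randomized method that sees the basic solutions of the bases it visits, and whose steps are pivots except for at most $m$ jumps. With probability at least $1-2^{-\ell}$, it needs at least $2^\ell$ steps to reach the solution.*

*Proof.* A run of fewer than $Q$ steps contains fewer than $Q$ jumps. So we may assume that $m+1\le Q$.

Use the mapping (2) with $T=T^*$. Part (a) follows from Lemmas 1 and 2. By (3), the method is a method in the sense of Definition 2, and the only feasible basis is the sink. By Lemma 6, the probability of reaching it in fewer than $Q$ steps is at most

$$Q\pi_\ell\le6Q^3\eta=12\cdot8^\ell\exp(-6\ell)\le2^{-\ell}. \qquad\square$$

**Corollary 1.** *Let $n\ge27^4$. For every randomized rule that uses single or block pivots and sees the orientation at the visited vertices, there is an acyclic unique sink orientation of the $n$-cube on which its expected number of steps is at least*

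$$2^{\lfloor n^{1/4}/27\rfloor-1}.$$

*If at most $n^{1-\gamma}$ jumps are allowed, for fixed $0<\gamma\le1$, the lower bound is $2^{\Omega(n^{\min\{1/4,\ \gamma/3\}})}$.*

*Proof.* For the first claim take $m=0$ and $\ell=\lfloor n^{1/4}/27\rfloor$. By Theorem 1, the expected number of steps over the distribution is at least $2^{\ell-1}$. So some problem in its support attains this bound. For the second claim take $m=\lfloor n^{1-\gamma}\rfloor$ and the largest $\ell$ allowed by Theorem 1. □

## 5. Concluding Remarks

We have shown that no randomized principal pivoting rule has a quasi-polynomial bound, independent of $\kappa$, on nonlinear $P_*$-complementarity problems. This holds even when cycling is impossible. Together with [4], the result places the cost of the best randomized orientation-based rule on acyclic unique sink orientations between $2^{\Omega(n^{1/4})}$ and $e^{2\sqrt n}$. The constants are large and have not been optimized.

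Three questions remain open here.

- **Linear problems.** Our mappings are nonlinear and their $\kappa$ is not bounded independently of $n$. The theorem does not exclude a fast rule for the $P_*$-matrix LCP. It shows that the analysis of such a rule must use more than the $P_*$ inequality and the unique sink property.
- **Unlimited jumps.** Inspecting a neighboring basis and returning counts as a jump. A method that does this freely can identify the hidden samples, and our proof then fails. We do not improve the bound of [1] in that model.
- **The exponent.** The value $1/4$ arises from storing about $\ell$ gates, each of size about $\ell^3$. We do not know the optimal exponent.
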